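# Iterative Shrinkage and Thresholding Can Be Accelerated by Step Sizes Alone under a Monotone Line Search

Claude

*Autonomous unpublished manuscript*

## Abstract

The General Iterative Shrinkage and Thresholding (GIST) algorithm owes its practical speed to long steps guarded by a line search, but its worst-case guarantee is no better than that of a short fixed step. The step size schedules known to accelerate proximal gradient methods increase the objective at some iterations, so a monotone line search rejects them. We show that acceleration is compatible with descent at every iteration. Let the loss be convex with an $L$-Lipschitz gradient, and let the penalty be $\mu$-weakly convex, with $\mu\le L$ both known. This covers the $\ell_1$, SCAD, MCP and log-sum penalties. We give a step size rule under which every GIST iteration satisfies the monotone criterion and an $\epsilon$-critical point is found in
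$$O\big(1+(L\Delta/\epsilon^2)^{9/10}+L^{9/10}\mu^{1/10}\Delta/\epsilon^2\big)$$
iterations, where $\Delta$ is the initial objective gap. For convex problems with a minimizer, the gap after $k$ iterations is $O(k^{-10/9})$. No momentum is used. We also prove limits for every step size rule. On Lasso problems, the exponent $10/9$ cannot be raised above $4/3$ under the monotone criterion, or above $3/2$ under the non-monotone criterion. For the capped-$\ell_1$ penalty, which is not weakly convex, the order $L\Delta/\epsilon^2$ cannot be improved under either criterion.

## 1. Introduction

Many sparse learning problems minimize a smooth loss plus a non-convex penalty. The GIST algorithm of Gong et al. (2013) alternates a gradient step on the loss with the exact proximal map of the penalty. Its main design choices are the trial step size and the criterion for accepting it. Gong et al. observed that these choices change the running time greatly. Their convergence rate, however, is also attained by a short fixed step. This leaves a basic question: can any choice of step sizes that passes the line search improve the order of the worst-case complexity?

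There are reasons to expect a negative answer. Exact line search has the same worst-case rate as the best fixed step on smooth strongly convex problems (de Klerk et al., 2017). The silver schedule of Altschuler & Parrilo (2025) does accelerate gradient descent, but it gives up descent. For predetermined schedules this is unavoidable: a step longer than $2/L$ increases some quadratic objective, and bounded steps cannot beat the rate $1/k$.

We answer the question positively for convex losses and weakly convex penalties. Our rule follows a silver-type schedule. When the line search rejects a long step, the rule replaces it by a smaller copy of the schedule. The main work is to show that rejections can be costly only when the norm of the subgradient falls, which cannot happen too often. To our knowledge, a rate $O(k^{-p})$ with $p>1$ and descent at every step is new even for plain gradient descent on general smooth convex functions.

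We then bound what any rule can achieve, including the Barzilai–Borwein (BB) rule and rules that know the whole objective. The upper and lower exponents do not match, and the exact exponent remains open.

## 2. The Proposed Step Size Rule

### 2.1 General Problems

We study
$$\min_{w\in\mathbb R^d}\ f(w)=l(w)+r(w).\tag{1}$$
Throughout Section 2 we assume the following.

- **A1.** $l$ is convex and $\nabla l$ is $L$-Lipschitz, with $L>0$.
- **A2.** $r$ is finite and $r+\frac\mu2\|\cdot\|^2$ is convex, with $0\le\mu\le L$.
- **A3.** $f$ is bounded from below. We write $\Delta=f(w^{(0)})-\inf f$.

Define $\partial f(x)=\nabla l(x)+\partial(r+\frac\mu2\|\cdot\|^2)(x)-\mu x$. A point $x$ is *$\epsilon$-critical* if $\partial f(x)$ contains a vector of norm at most $\epsilon$.

### 2.2 Some Examples

The least squares and logistic losses satisfy A1. In the parametrization of Gong et al. (2013, Table 1), the following penalties satisfy A2. One may enlarge $L$ if needed to ensure $\mu\le L$.

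| Penalty | $\ell_1$ | LSP | SCAD | MCP |
|---|---|---|---|---|
| $\mu$ | $0$ | $\lambda/\theta^2$ | $1/(\theta-1)$ | $1/\theta$ |

Here $\mu$ depends only on the penalty, while $L$ grows with the spectral norm of the data matrix. Our gain concerns the regime $L\gg\mu$. The capped-$\ell_1$ penalty violates A2 and is treated in Section 4.

### 2.3 Algorithm

A GIST step from $x$ with parameter $t>0$ computes
$$y\in\arg\min_w\ \langle\nabla l(x),w-x\rangle+\tfrac t2\|w-x\|^2+r(w).\tag{2}$$

#### 2.3.1 Line Search Criterion

Fix any $\sigma\in(0,1)$. The monotone criterion accepts $y$ if
$$f(y)\le f(x)-\tfrac{\sigma t}2\|y-x\|^2.\tag{3}$$
The non-monotone criterion (Grippo et al., 1986) replaces $f(x)$ by the largest objective value among the last $m$ iterates. An *iteration* is an accepted step, and $w^{(k)}$ is the point after $k$ iterations.

#### 2.3.2 The Step Size Initialization

Let $\rho=1+\sqrt2$, so that $\rho^{j+1}=2\rho^j+\rho^{j-1}$. For $j\ge0$ put
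$$t_j=L\rho^{1-j}+(1+\rho)\mu .$$

> **Algorithm 1.** Every step starts from the current iterate.
>
> **Run$(0)$:** take one step with $t=L+\mu$.
>
> **Run$(j+1)$**, for $j\ge0$:
> 1. Call Run$(j)$.
> 2. Make a *trial of level $j$*: compute (2) with $t=t_j$. If (3) holds, accept the result. Otherwise discard it and call Run$(j-1)$.
> 3. Call Run$(j)$.
>
> **Main loop.** In stage $q=0,1,2,\dots$, let $J$ be the largest nonnegative integer with
> $$\rho^J\le\min\{2^q,\ L/(100\mu)\}^{0.48},$$
> or $J=0$ if there is none. Call Run$(J)$ exactly $\lceil 2^q/\rho^J\rceil$ times.

We read $L/0$ as $\infty$. Each call made by the main loop is an *epoch*, of *size* $K=\rho^J$.

Lemma 1 shows that Run$(0)$ and the trials of levels $0$ and $1$ always satisfy (3). Thus the recursion is well defined and every iteration satisfies (3). A rejected trial is followed at once by Run$(0)$. Hence an iteration costs one gradient and at most two evaluations each of the proximal map and the objective.

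If the trial is regarded as part of the initialization of $t$, this is an ordinary monotone GIST run. For $\mu=0$ we impose no fixed positive lower safeguard on $t$, since bounded steps cannot accelerate.

#### 2.3.3 Convergence Analysis

In the lemmas and proofs we divide $f$ by $L$, so that $L=1$. All constants, including those in $O(\cdot)$, are absolute.

An *$h$-step* is a step with $t=\mu+1/h$. Thus Run$(0)$ is a $1$-step, and a trial of level $j$ has
$$h=h_j=\frac{\rho^{j-1}}{1+\mu\rho^j}.$$
A step from $x$ to $y$ supplies the subgradient
$$p(y)=t(x-y)+\nabla l(y)-\nabla l(x)\in\partial f(y).$$
At the starting point, choose any subgradient. Write $g(x)=\|p(x)\|$, and define
$$\psi(x,w)=f(x)-f(w)-\tfrac\mu2\|x-w\|^2,\qquad B(w,x)=l(w)-l(x)-\langle\nabla l(x),w-x\rangle .$$
Then $B\ge0$, the function $\psi(x,\cdot)$ is concave, and $\psi(x,w)\le\langle p(x),x-w\rangle$.

A sequence of iterations from $x$ to $x'$ is a *block of length* $A>0$, where $\mu A<1$, if
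$$2A\psi(x',w)+\|x'-w\|^2+A^2g(x')^2\le\|x-w\|^2\quad\text{for all }w,\tag{4}$$
$$(1-\mu A)\,g(x')\le g(x).\tag{5}$$
Taking $w=x'$ and $w=x$ in (4) gives
$$Ag(x')\le\|x-x'\|,\qquad f(x)-f(x')\ge\tfrac A2g(x')^2.\tag{6}$$

We begin with a single step.

**Lemma 1.** *Let an $h$-step lead from $x$ to $y$.*

*(a) For every $w$,*
$$2h\big(\psi(x,w)+B(w,x)\big)+\|y-w\|^2\le\|x-w\|^2+h^2g(x)^2.\tag{7}$$
*In particular, $\|y-x\|\le hg(x)$.*

*(b) Criterion (3) holds if $B(y,x)\le\|y-x\|^2/(2h)$. This is always so when $h\le1$.*

*(c) A $1$-step is a block of length $1/(1+\mu)$.*

**Proof.** The function $M(w)=f(w)-B(w,x)+\frac\mu2\|w-x\|^2$ is convex, with $M(x)=f(x)$ and $p(x)\in\partial M(x)$. The point $y$ minimizes $M+\|\cdot-x\|^2/(2h)$, so
$$M(y)+\frac{\|y-x\|^2+\|y-w\|^2}{2h}\le M(w)+\frac{\|x-w\|^2}{2h}.$$
Also $M(y)+\|y-x\|^2/(2h)\ge f(x)-hg(x)^2/2$. This proves (a).

Taking $w=x$ in the display gives
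$$f(y)\le f(x)-\big(\tfrac1h+\tfrac\mu2\big)\|y-x\|^2+B(y,x).$$
Together with $B(y,x)\le\frac12\|y-x\|^2$, this proves (b).

For (c), put $A=1/t\le1$, $v=t(x-y)$ and $e=\nabla l(y)-\nabla l(x)$, so that $p(y)=v+e$. Smoothness, convexity and the optimality of $y$ give
$$\begin{aligned}
l(y)&\le l(x)+\langle\nabla l(y),y-x\rangle-\tfrac12\|e\|^2,\\
l(w)&\ge l(x)+\langle\nabla l(x),w-x\rangle,\\
r(w)&\ge r(y)+\langle v-\nabla l(x),w-y\rangle-\tfrac\mu2\|w-y\|^2.
\end{aligned}$$
Therefore
$$\psi(y,w)\le\langle v,y-w\rangle-A\langle e,v\rangle-\tfrac12\|e\|^2\le\langle v,y-w\rangle+\tfrac A2\big(\|v\|^2-g(y)^2\big).$$
Multiplying by $2A$ gives (4). Finally, $Ag(y)\le\|x-y\|\le g(x)$ and $A=1-\mu A$, which gives (5). ∎

Next we join two blocks by a long step.

**Lemma 2.** *Suppose a block of length $A_1$ leads from $x_0$ to $x$, an $h$-step leads from $x$ to $y$, and a block of length $A_2$ leads from $y$ to $x'$. We allow $h=0$, meaning $y=x$. Put $\omega_i=(1-\mu A_i)/(1+\mu h)$. Assume either that $h=0$, or that $A_2/3\le h\le A_2$ and $\mu A_2\le1/100$.*

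*(a) We have $\omega_2g(x')\le g(x)$. This part does not use the first block.*

*(b) If also $A_1,A_2\ge\rho h$, the whole sequence is a block of length*
$$A=\frac{A_1+h+A_2-\mu A_1A_2}{1+\mu h},\qquad\text{and}\qquad 1-\mu A=\frac{(1-\mu A_1)(1-\mu A_2)}{1+\mu h}.\tag{8}$$

**Proof.** Write $g=g(x)$, $g'=g(x')$, $a=f(x)-f(x')$, $D=\|x-x'\|$ and $V=\|y-x'\|$. By (6), $V\ge A_2g'$. Apply (7) at $w=x'$, and (4) for the second block at $w=x$:
$$2ha+V^2\le(1+\mu h)D^2+h^2g^2,\qquad -2A_2a+(1-\mu A_2)D^2+A_2^2g'^2\le h^2g^2.\tag{9}$$
Eliminating $a$ gives, with no restriction on $h/A_2$,
$$A_2V^2+hA_2^2g'^2\le(A_2-h+2\mu A_2h)D^2+(A_2+h)h^2g^2.\tag{10}$$

(a) For $h=0$ this is (5). Let $h>0$. The coefficient of $D^2$ in (10) equals $(1+\mu h)(A_2-\omega_2h)\ge0$, and
$$D^2\le(V+hg)^2\le(A_2+\omega_2h)\Big(\frac{V^2}{A_2}+\frac{hg^2}{\omega_2}\Big).$$
Substitute this bound and collect the terms in $V^2$ on the left. Their coefficient is nonnegative, because $\omega_2^2h\ge\mu A_2^2$. Replacing $V$ by $A_2g'$ gives $Z\omega_2g'^2\le Zg^2/\omega_2$, where $Z=hA_2(1+\mu h)(A_2+\omega_2h)>0$.

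(b) Put $P=A_1+\omega_1h$ and $Q=A_2+\omega_2h$. Then $A=P+\omega_1A_2=Q+\omega_2A_1$. Add (4) for the first block, $\omega_1$ times (7), and $\omega_1$ times (4) for the second block. The result is
$$2A\psi(x',w)+\|x'-w\|^2+W\le\|x_0-w\|^2,$$
where $W=2Pa+(A_1^2-\omega_1h^2)g^2+\omega_1A_2^2g'^2$. We must show that $W\ge A^2g'^2$.

Eliminating $D$ from (9) gives
$$2(A_2-\omega_2h)a\ge(1+\omega_2)(A_2^2g'^2-h^2g^2).$$
Insert this in $W$. Since $\omega_1,\omega_2\le1$, the resulting coefficient of $g^2$ is at least
$$A_1^2-h^2-\frac{2(A_1+h)h^2}{A_2-h}=\frac{A_1+h}{A_2-h}\big[(A_1-h)(A_2-h)-2h^2\big]\ge0 .$$
By (a) we may therefore replace $g$ by $\omega_2g'$. The total coefficient of $g'^2$ becomes
$$\omega_2^2A_1^2+\omega_1(A_2-\omega_2h)Q+(1+\omega_2)PQ=\omega_2^2A_1^2+Q(A+\omega_2A_1)=A^2 .$$
This proves (4). Property (5) follows from (a), (8) and (5) for the first block. ∎

**Lemma 3.** *If $\mu\rho^j\le1/100$, every execution of Run$(j)$ has at most $2\rho^j$ iterations and is a block whose length satisfies*
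$$\frac{\rho^j}{1+\mu\rho^j}\le A\le\rho^j .$$

**Proof.** We use induction, starting from Lemma 1(c). If the trial in Run$(j+1)$ is accepted, Lemma 2 applies with $h=h_j$. Otherwise apply it twice with $h=0$. In both cases $A\le2\rho^j+\rho^{j-1}=\rho^{j+1}$, with equality if $\mu=0$. If $\mu>0$, then (8) and $h_j\le\rho^{j-1}$ give, in both cases,
$$\frac1{1-\mu A}\ge(1+\mu\rho^j)^2(1+\mu h_j)=(1+\mu\rho^j)(1+\mu\rho^j+\mu\rho^{j-1})\ge1+\mu\rho^{j+1}.$$
The largest possible iteration counts satisfy $N_0=1$, $N_1=3$ and $N_{j+1}\le2N_j+N_{j-1}$. Hence $N_j\le2\rho^j$. ∎

Without rejections, Run$(J)$ has only $2^{J+1}-1$ iterations. It remains to count the rejections.

Assume $\mu\le1/100$, so that $\mu K\le1/100$ in every epoch. Consider an epoch of size $K=\rho^J$ that starts at $x_0$, with $g(x_0)>0$, and is followed by five more epochs of the same size. Let $z$ be the end of these six epochs. By Lemmas 2 and 3, they form a block of length $H\in[5K,6K]$. Define
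$$\xi=\Big(1-\frac{g(z)^2}{g(x_0)^2}\Big)_++\mu K.\tag{11}$$
Replacing $f(w)$ by $f(x_0+g(x_0)w)/g(x_0)^2$ preserves $L$, $\mu$ and all decisions of the algorithm. In Lemmas 4–6 we may thus assume $x_0=0$ and $g(x_0)=1$.

A *node* is $x_0$ or the endpoint of any call to Run within the first of the six epochs. Every trial of that epoch starts at a node. The next lemma says that $f$ falls from each node toward $z$ with slope close to one. Its proof is in the Appendix.

**Lemma 4.** *There are absolute constants $C_1>0$ and $\xi_0\in(0,1)$ with the following property. If $\xi\le\xi_0$, then $\Gamma^2:=1-C_1\xi\ge1/2$, and every node $x$ satisfies*
$$\psi(x,z)\ge\Gamma\|x-z\|,\qquad\|x-z\|\ge K .$$

In particular $g(x)\ge\Gamma$. We call $\chi(x)=g(x)^2-\Gamma^2\ge0$ the *excess* at $x$. A small excess guarantees acceptance, and we can bound how much an accepted step increases it.

**Lemma 5.** *Let $\xi\le\xi_0$, and consider an $h$-step from a node $x$, with $h\le K$.*

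*(a) If $h\chi(x)\le\Gamma^2/8$, the step satisfies (3).*

*(b) If the step is followed by a block of length $A\le h/2$ that ends at a node $x'$, then*
$$\chi(x')\le\frac{h^2}{A^2}\big(\chi(x)+4\mu A\big).$$

**Proof.** Let $y$ be the result of the step, and write $R=\|x-z\|$ and $\chi=\chi(x)$.

(a) By Lemma 1(b) we may assume $h\ge1$. The point $w=x+(h\Gamma/R)(z-x)$ lies on the segment from $x$ to $z$. Concavity gives $\psi(x,w)\ge h\Gamma^2$, so (7) yields
$$2hB(w,x)+\|y-w\|^2\le h^2\chi .$$
The function $B(\cdot,x)$ is nonnegative and $1$-smooth, so $\|\nabla_wB(w,x)\|^2\le2B(w,x)$. Hence
$$B(y,x)\le2B(w,x)+\|y-w\|^2\le h^2\chi\le h\Gamma^2/8 .$$
Moreover $\|y-x\|\ge h(\Gamma-\sqrt\chi)\ge h\Gamma/2$. Lemma 1(b) now applies.

(b) Suppose first that $\|x-x'\|\ge(h+A)\Gamma$. Use (10) with $A_2=A$. The coefficient of $D^2$ is negative and $V\ge Ag(x')$, so
$$A^2g(x')^2\le h^2g(x)^2-(h^2-A^2)\Gamma^2+2\mu Ah(h+A)\Gamma^2 .$$
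This implies the claim.

Otherwise put $R'=\|x'-z\|$ and $\delta=R-R'<(h+A)\Gamma$. Adding (7) and (4) at $w=z$ gives
$$\begin{aligned}
h^2g(x)^2-A^2g(x')^2&\ge2h\Gamma R+2A\Gamma R'+R'^2-R^2\\
&=\big((h+A)\Gamma-\delta\big)\big(R+R'-(h-A)\Gamma\big)+(h^2-A^2)\Gamma^2 .
\end{aligned}$$
The product is nonnegative because $R\ge K\ge h$. Thus $A^2\chi(x')\le h^2\chi$. ∎

We now reach the central estimate. Set
$$\alpha=\log_\rho2=0.7864\ldots,\qquad s=\alpha/4=0.1966\ldots,$$
so that $\rho^{2s}=\sqrt2$.

**Lemma 6.** *The epoch has $O(K^\alpha+K\xi^s)$ iterations.*

**Proof.** If $\xi>\xi_0$, use Lemma 3. Assume $\xi\le\xi_0$.

*A tree of trials.* A *unit of level $j$* consists of a level-$j$ trial, the replacement Run$(j-1)$ if the trial is rejected, and the following Run$(j)$. Unfolding the first recursive call shows that Run$(j)$ is one $1$-step followed by units of levels $0,\dots,j-1$. Among these, the unit of level $i$ starts at the end of an initial Run$(i)$.

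The epoch therefore has top units of levels $0,\dots,J-1$. A unit of level $j$ has children of levels $0,\dots,j-1$. If its trial is rejected, it has additional children of levels $0,\dots,j-2$.

*Growth of the excess.* Put $\bar\chi=\chi+\xi$. Let a unit of level $j$ start at $x$, and let a child of level $i$ start at $x'$. We claim that
$$\bar\chi(x')\le(1+5\rho^{j-J})\,\bar\chi(x)\cdot\begin{cases}\rho^{2(j-1-i)}&\text{if the trial at $x$ is accepted},\\ 1&\text{if it is rejected}.\end{cases}\tag{12}$$

If the trial is accepted and $i\le j-2$, let $A$ be the length of the initial Run$(i)$. Lemma 3 gives $2\le h_j/A\le\rho^{j-1-i}$, and $\mu A\le\rho^{j-J}\xi$. So (12) follows from Lemma 5(b).

If the trial is accepted and $i=j-1$, use Lemma 2(a). If it is rejected, $x'$ is reached through at most two blocks, each of length at most $\rho^{j-1}$, and we use (5). Both cases give $g(x')^2\le(1+5\mu\rho^j)g(x)^2$. Since
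$$\mu\rho^jg(x)^2\le\rho^{j-J}\xi\,(\chi(x)+1)\le\rho^{j-J}\bar\chi(x),$$
(12) follows again. The same argument shows that $\bar\chi=O(\xi)$ at the start of each top unit.

*A moment bound.* Give each top unit weight one. Give a child its parent's weight times the last factor in (12). Levels decrease along each branch, and $\prod_{j\le J}(1+5\rho^{j-J})=O(1)$. Hence the excess at the start of a unit is $O(\xi)$ times its weight.

Fix a level $n$. Consider a unit of level $j\ge n$ and weight one. We claim that the $s$-th powers of the weights of the level-$n$ units in its subtree sum to at most $\rho^{j-n}$. This is clear for $j=n$. For $j>n$, induction bounds the sum after an acceptance by
$$\sum_{i=n}^{j-1}(\sqrt2)^{j-1-i}\rho^{i-n}\le\frac{\rho^{j-n}}{\rho-\sqrt2}=\rho^{j-n},$$
and after a rejection by
$$\sum_{i=n}^{j-1}\rho^{i-n}+\sum_{i=n}^{j-2}\rho^{i-n}\le\rho^{j-n}\,\frac{1+1/\rho}{\rho-1}=\rho^{j-n}.$$
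Summing over the top units, we obtain
$$\sum_{x\text{ starts a level-}n\text{ trial}}\chi(x)^s=O(\xi^sK\rho^{-n}).$$

*Counting.* By Lemma 5(a), a rejected trial of level $n$ has $\chi>\rho^{-n}/16$. There are thus $O(\xi^sK\rho^{(s-1)n})$ such trials. Each adds at most $2^n$ iterations, apart from those charged to rejections inside its replacement. The total is at most
$$2^{J+1}+O(K\xi^s)\sum_{n\ge0}(2\rho^{s-1})^n .$$
Here $2^J=K^\alpha$ and $2\rho^{s-1}=2^{5/4}/(1+\sqrt2)<1$. ∎

The quantities $\xi$ of successive epochs can be summed by telescoping.

**Lemma 7.** *Let $S\ge2$. Suppose the first $n$ epochs have total size at most $S$, and the values of $g$ at their endpoints are positive and within a factor $S$ of one another. Then the first $n+1$ epochs have $O(S^{9/10}+\mu^{1/10}S)$ iterations.*

**Proof.** If $\mu>1/100$, each epoch is a single iteration and the claim is immediate. Assume $\mu\le1/100$.

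Only stages with $2^q\le S+1$ are involved. Fix one, with epoch size $K$, and suppose it contains $n_q$ of the first $n$ epochs. Then $n_qK\le2^{q+1}$. We bound the last six of these epochs, and epoch $n+1$ if it lies in this stage, by $O(K)$ using Lemma 3. This covers all of stage $0$.

Let $g_i$ be the values of $g$ at the successive epoch boundaries of the stage. By (5),
$$\delta_i:=\log(g_i/g_{i+1})+2\mu K\ge0 .$$
For the remaining epochs, (11) gives $\xi_i\le2(\delta_i+\dots+\delta_{i+5})+\mu K$. Hence $\sum_i\xi_i=O(\log S+n_q\mu K)$.

By Lemma 6 and Hölder's inequality, the stage contributes
$$O\Big(2^qK^{\alpha-1}+2^q\big(K2^{-q}\log S\big)^s+2^q(\mu K)^s+K\Big)$$
iterations. Now $K$ is within a constant factor of $\min\{2^q,1/\mu\}^{0.48}$. Both $0.48(1-\alpha)$ and $0.52s$ exceed $0.102$. The contribution is therefore $O(2^{0.898q}(\log S)^s+2^q\mu^{1/10})$. Summing over $q$ proves the lemma. ∎

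We can now state the main results, with a general $L$.

**Theorem 1.** *Under A1–A3, every iteration of Algorithm 1 satisfies the monotone criterion (3). For every $\epsilon>0$, the algorithm produces an $\epsilon$-critical point within*
$$C\left(1+\Big(\frac{L\Delta}{\epsilon^2}\Big)^{9/10}+\frac{L^{9/10}\mu^{1/10}\Delta}{\epsilon^2}\right)$$
*iterations, where $C$ is an absolute constant.*

**Proof.** The first claim follows from Lemma 1(b) and the definition of the algorithm. Suppose the first $n$ epochs all end with $g>\epsilon$. By Lemmas 1(c) and 3, an epoch of size $K$ is a block of length at least $K/2$. By (6), it lowers $f$ by at least $Kg^2/4$, where $g$ is the value at its end. So the total size is at most $4\Delta/\epsilon^2$, and each such $g$ lies in $(\epsilon,2\sqrt\Delta]$. Apply Lemma 7 to the largest such $n$, with $S=2+4\Delta/\epsilon^2$. ∎

**Theorem 2.** *Assume A1 and A2 with $\mu=0$, and let $w^\star$ minimize $f$. Then every iteration of Algorithm 1 satisfies (3), and for every $k\ge1$,*
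$$f(w^{(k)})-f(w^\star)\le\frac{C\,L\|w^{(0)}-w^\star\|^2}{k^{10/9}},$$
*where $C$ is an absolute constant.*

**Proof.** Put $R=\|w^{(0)}-w^\star\|$. By Lemmas 2 and 3, any initial sequence of epochs is a block whose length $\tau\ge1$ equals its total size. At its endpoint $x$,
$$2\tau\big(f(x)-f(w^\star)\big)+\|x-w^\star\|^2+\tau^2g(x)^2\le R^2 .$$
Convexity then gives $f(x)-f(w^\star)\le Rg(x)$. So while the gap exceeds $\epsilon$, we have $\tau\le R^2/(2\epsilon)$ and $\epsilon/R<g(x)\le R$.

Lemma 7 with $S=2+R^2/\epsilon$ shows that the gap is at most $\epsilon$ after $O(S^{9/10})$ iterations. By (3) it stays so. This proves the bound for all $k$ above an absolute constant. For smaller $k$, note that the gap is at most $R^2/2$ after the first iteration. ∎

#### 2.3.4 Discussions

With steps of order $1/L$, the rate of Gong et al. (2013, Theorem 2) gives $O(L\Delta/\epsilon^2)$ iterations. Theorem 1 improves this by a factor of order $\min\{L/\mu,\ L\Delta/\epsilon^2\}^{1/10}$. The rule needs $L$ and $\mu$, but not $\Delta$, $\epsilon$ or the number of iterations.

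If $\mu=0$ and $f$ is $\nu$-strongly convex, Theorem 2 halves the gap in $O((L/\nu)^{9/10})$ iterations. Restarting the step size rule at such intervals gives a monotone method with linear convergence and this dependence on the condition number.

## 3. Related Work

GIST builds on SpaRSA (Wright et al., 2009), which combines the rule of Barzilai & Borwein (1988) with a non-monotone line search. Yang & Yuan (2026) determine the worst-case asymptotic rate of the BB rule on quadratics. Our upper bounds concern a different rule and make no claim about BB.

The closest work is on acceleration by step sizes. Altschuler & Parrilo (2025) obtained the rate $O(k^{-\log_2\rho})$ for smooth convex minimization, and Bok & Altschuler (2025) extended it to convex composite problems. The ratio $\rho$ and the recursive pattern in Algorithm 1 come from these papers. Inequality (4) and Lemma 2 follow the concatenation approach of Zhang & Jiang (2024) and Grimmer et al. (2024), adapted here to weakly convex penalties. Zhang et al. (2025) obtained an accelerated rate that holds at every stopping time. None of these schedules is monotone. The replacement of rejected steps and its analysis in Lemmas 4–7 are what allow descent here.

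Ma & Chen (2026) prove a lower bound for predetermined schedules. A recent preprint shows that adaptive steps can exceed the silver exponent when descent is not imposed (arXiv:2612.38130). Another removes the need to know $L$, again with non-monotone steps (arXiv:2612.49304). Liu et al. (2026) accelerate gradient descent by step sizes on smooth non-convex problems under a Lipschitz Hessian assumption, which problem (1) need not satisfy.

With momentum, better rates are available. These include $O(k^{-2})$ for convex problems, even with monotone objective values (Li & Lin, 2015), and a dependence on $\sqrt{L\mu}$, up to logarithms, for weakly convex problems (Kong et al., 2019). Such methods take steps from auxiliary points. The next section shows that GIST with either line search cannot reach these rates.

## 4. Limits of Step Size Selection

In this section the step sizes $h=1/t$ are arbitrary positive numbers and may depend on the whole problem. Both criteria, for any memory $m$, imply
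$$f(w^{(k)})\le f(w^{(0)})\quad\text{for all }k.\tag{13}$$

### 4.1 The Lasso

**Theorem 3.** *There is an absolute constant $c_0>0$ with the following property. For every sufficiently large integer $T$, there is an $\ell_1$-regularized least squares problem with $L=1$, $\Delta\le2T$ and $\|w^{(0)}-w^\star\|\le T$ on which every GIST sequence obeys*
$$f(w^{(k)})-f(w^\star)\ge T/4,\qquad\operatorname{dist}\big(0,\partial f(w^{(k)})\big)\ge1$$
*for all $k<c_0T^{3/4}$ if its objective values are nonincreasing, and for all $k<c_0T^{2/3}$ if it satisfies (13).*

**Proof.** Let $\lambda=T^{-1/2}$, $c=\lambda T$ and $\nu_i=i/(4T^2)$. In the variables $w=(x,y,v)$, take $r=\lambda\|w\|_1$ and
$$l(w)=\frac14\sum_{j=1}^Te_j^2+\sum_{i=1}^{4T^2}\frac{\nu_i}2\Big(v_i-T^2-\frac\lambda{\nu_i}\Big)^2,\qquad e_j=x_j-y_j+c .$$
A minimizer is $x_j=0$, $y_j=c-2\lambda$, $v_i=T^2$. Since $|x_j|+|y_j|\ge c-e_j$, pair $j$ contributes at least $(e_j/2-\lambda)^2$ to the gap.

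Start at $x_j=\lambda j$, $y_j=\lambda j+c$, $v_i=T^2+T^{-3}$. The initial gap is $T+2+o(1)$, and the squared distance to the minimizer is $\frac23T^2+O(T)$.

Let $\tau$ be the sum of the steps taken so far. While $\tau<j$, pair $j$ has $e_j=0$ and $x_j=\lambda(j-\tau)$. It then contributes at least $2\lambda^2(j-\tau)$ to the gap, and its subgradient is $(\lambda,\lambda)$. Both asserted bounds therefore hold while $\tau\le T/2$. Let $N$ be the first iteration after which $\tau>T/2$. It suffices to bound $N$ from below, and we may assume $N\le T$.

By (13) and strong convexity, $|v_i-T^2|\le4T^{3/2}$ at all iterates. So each $v_i$ stays positive, and a step $h$ multiplies $v_i-T^2$ by $1-h\nu_i$.

*No step is very long.* Consider one of the first $N$ steps, with $h\ge8$, and put $h'=\min\{h,T/2\}$. At least $h'/4$ indices satisfy $\tau<j\le\tau+h'/2$. For each of them the step changes $e_j$ from zero to
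$$\min\{\lambda(\tau+h-j),\,c\}\ge\lambda h'/2 .$$
The new gap is thus at least $h'^3/(256T)$. For large $T$, (13) forces $h=h'\le8T^{2/3}$.

Now assume monotonicity, and suppose $h$ is the first of these steps to exceed $30\sqrt T$. The pairs just described add at least $h^3/(64T)$ to the loss, and each lowers the penalty by at most $2\lambda^2h$.

For any other pair, write $e=e_j$. Its new value differs from $(1-h)e$ by at most $2h\lambda$, and its penalty falls by at most $\lambda h(|e|+2\lambda)$. If $|e|\ge8\lambda$, its loss rises by at least $3h^2e^2/32$, which exceeds that fall. If $|e|<8\lambda$, its objective falls by at most $16\lambda^2+10\lambda^2h\le12\lambda^2h$.

The coordinates $v_i$ with $h\nu_i>2$ do not lower the objective. The others have not been amplified by any earlier step, so together they can lower it by at most $1$. The total change is at least
$$\frac{h^3}{64T}-12h-1>0,$$
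a contradiction. Hence the first $N$ steps are at most $\bar h$, where $\bar h=30\sqrt T$ under monotonicity and $\bar h=8T^{2/3}$ under (13).

*Long steps are rare.* Let $P(\nu)=\prod_{k=1}^N(1-h_k\nu)$, where $h_k$ is the $k$-th step. We have $|P(\nu_i)|\le4T^{9/2}$ for all $i$. Markov's polynomial inequality states that $\max_{[0,1]}|P'|\le2N^2\max_{[0,1]}|P|$. The grid spacing then gives $\max_{[0,1]}|P|\le8T^{9/2}\le T^5$.

Let $n(a)$ count the steps larger than $a$. For $a\ge12$, each of their factors has modulus at least $2$ on $[3/a,1]$. Removing them leaves a polynomial of degree at most $N$ that equals $1$ at zero and is bounded by $T^52^{-n(a)}$ on $[3/a,1]$. The extremal property of Chebyshev polynomials gives
$$1\le T^52^{-n(a)}\left(\frac{1+\sqrt{3/a}}{1-\sqrt{3/a}}\right)^N .$$
Thus $n(a)\le5\log_2T+6N/\sqrt a$, which also holds trivially for $a<12$. Finally,
$$\frac T2<\sum_{k=1}^Nh_k=\int_0^{\bar h}n(a)\,da\le5\bar h\log_2T+12N\sqrt{\bar h}.$$
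For large $T$ this gives $N\ge T/(48\sqrt{\bar h})$, which proves both claims. ∎

Consequently, a uniform bound $CL\|w^{(0)}-w^\star\|^2k^{-p}$ requires $p\le4/3$ under the monotone criterion and $p\le3/2$ under the non-monotone one.

### 4.2 The Capped-$\ell_1$ Penalty

**Theorem 4.** *For every $T\ge4$, there is a two-dimensional least squares problem with the capped-$\ell_1$ penalty, $L=1$ and $\Delta=1/2$, on which every GIST sequence satisfying (13) has $\|\nabla f(w^{(k)})\|\ge1/(2\sqrt T)$ for all $k\le T/4$.*

**Proof.** Put $c=1+2\sqrt T$, start at $(2,c+\sqrt T)$, and let
$$f(w)=\tfrac12(w_1-2)^2+\tfrac1{2T}(w_2-c)^2+\min(|w_1|,1)+\min(|w_2|,1).$$
Each coordinate contributes at least $1$, the minimum is $2$, and the initial value is $5/2$.

From $w_1=2$, a step $h<2$ returns $2$, a step $h>2$ returns $0$, and $h=2$ returns one of these. Since $w_1=0$ gives $f\ge3$, condition (13) forces $w_1=2$ and $h\le2$ throughout. It also forces $w_2>1$, so $w_2$ follows plain gradient descent. For $k\le T/4$,
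$$w_2^{(k)}-c\ge\sqrt T\,(1-2/T)^k\ge\sqrt T/2 .$$
Dividing by $T$ gives the bound on the gradient. ∎

For this penalty, the order $L\Delta/\epsilon^2$ is therefore unimprovable by any step size rule under either criterion.

## 5. Conclusions

For convex losses and weakly convex penalties, step size selection alone improves the worst-case complexity of GIST by a polynomial factor, while every iteration passes the monotone line search. For convex problems, the best exponent compatible with descent lies between $10/9$ and $4/3$. It is thus strictly between the exponents of fixed steps and of momentum. For the capped-$\ell_1$ penalty, no such gain is possible under either line search.

The exact exponent is open, as is the design of a rule that does not need $L$ and $\mu$. We have not optimized the constants or tested the rule numerically.

## Appendix: Proof of Lemma 4

Recall that $x_0=0$ and that $u=p(x_0)$ has norm one. The function
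$$\varphi(w)=f(w)-f(0)-\langle u,w\rangle+\tfrac\mu2\|w\|^2$$
is convex and nonnegative, with $\varphi(0)=0$, and
$$\psi(x,w)=\varphi(x)-\varphi(w)+\langle u-\mu x,\,x-w\rangle.\tag{14}$$

**The point $z$.** Applying (4) to the six epochs at $w=0$ gives
$$2H\varphi(z)+\|z+Hu\|^2\le H^2(1-g(z)^2)+2\mu H\|z\|^2 .$$
Use $\|z\|^2\le2\|z+Hu\|^2+2H^2$ and $4\mu H\le1/4$. With $v=-z/H$, we obtain
$$\|u-v\|=O(\sqrt\xi),\qquad\varphi(z)=O(K\xi).\tag{15}$$

**The path to a node.** Fix a node. The iterations from $x_0$ to it split into blocks with endpoints $x_1,\dots,x_n$ and lengths $A_1,\dots,A_n$. Between blocks $i$ and $i+1$ there is a $b_i$-step with $0\le b_i\le A_i$, where $b_i=0$ means that there is no step. The $A_i$ and $b_i$ sum to at most $K$.

This follows by induction on the recursion and Lemma 3. A node of Run$(j+1)$ either ends that call or belongs to one of its subcalls. In the latter case, what precedes the subcall consists of completed subcalls and possibly the accepted trial, which follows a block of length at least $\rho h_j$.

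Set $b_0=\tau_0=0$ and $\tau_{i+1}=\tau_i+b_i+A_{i+1}$. Define
$$e_i=x_i+\tau_iu,\qquad\beta=\max_i\|e_i\|/K,\qquad E=\xi+\sqrt\xi\,\beta+\xi\beta^2 .$$
We will show that $\beta=O(\sqrt\xi)$. For $w$ on the segment from $0$ to $z$, convexity and (15) give $\varphi(w)=O(K\xi)$. Also $\mu|\langle x_i,x_i-w\rangle|=O(KE)$, because $\mu K\le\xi$. By (14),
$$\psi(x_i,w)\ge\langle u,x_i-w\rangle-O(KE).\tag{16}$$

**A lower bound on the slopes.** Put $H_i=H-\tau_i\ge4K$. Since $x_i-z-H_iu=e_i-(z+Hu)$, equations (15) and (16) give
$$g(x_i)^2\ \ge\ \frac{2H_i\psi(x_i,z)-\|x_i-z\|^2}{H_i^2}\ \ge\ 1-\frac{\beta^2}{16}-O(E).\tag{17}$$
The first inequality uses $\psi(x_i,z)\le g(x_i)\|x_i-z\|$.

**An upper bound on the deviations.** For $0\le i<n$, put $w_i=-(\tau_i+b_i)v$ and $\zeta_i=(\tau_i+b_i)(u-v)$. Then $w_i$ lies on the segment from $0$ to $z$, and
$$x_i-w_i=e_i-\zeta_i+b_iu,\qquad x_{i+1}-w_i=e_{i+1}-\zeta_i-A_{i+1}u .$$
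Add (7) for the $b_i$-step and (4) for block $i+1$, both at $w_i$. Using (16) and completing squares gives
$$\|e_{i+1}-\zeta_i\|^2+A_{i+1}^2\big(g(x_{i+1})^2-1\big)\le\|e_i-\zeta_i\|^2+b_i^2\big(g(x_i)^2-1\big)+(b_i+A_{i+1})\,O(KE).$$
For $i\ge1$ we have $\zeta_i-\zeta_{i-1}=(A_i+b_i)(u-v)$, so
$$\|e_i-\zeta_i\|^2\le\|e_i-\zeta_{i-1}\|^2+(A_i+b_i)\,O(KE).$$
Sum these inequalities over $i<j$. Since $e_0=\zeta_0=0$ and $\|\zeta_{j-1}\|=O(K\sqrt\xi)$,
$$\|e_j\|^2\le\sum_{1\le i<j}(A_i^2-b_i^2)\big(1-g(x_i)^2\big)+A_j^2\big(1-g(x_j)^2\big)+O(K^2E).$$
The coefficients are nonnegative and sum to at most $K^2$. Applying (17) and maximizing over $j$ gives
$$\beta^2\le\frac{\beta^2}{16}+O\big(\xi+\sqrt\xi\,\beta+\xi\beta^2\big).$$
For a sufficiently small absolute $\xi_0$, this implies $\beta=O(\sqrt\xi)$.

**Conclusion.** The right side of (17) is now at least $\Gamma^2=1-C_1\xi$ for an absolute constant $C_1$. Decrease $\xi_0$ so that $\Gamma^2\ge1/2$. Then
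$$\psi(x_n,z)\ge\frac{\|x_n-z\|^2+H_n^2\Gamma^2}{2H_n}\ge\Gamma\|x_n-z\| .$$
Finally, $\|x_n-z\|\ge H_n-O(K\sqrt\xi)\ge K$ when $\xi_0$ is small enough. ∎

## References

Altschuler, J. M. and Parrilo, P. A. Acceleration by stepsize hedging: Silver stepsize schedule for smooth convex optimization. *Mathematical Programming*, 2025.

Barzilai, J. and Borwein, J. M. Two-point step size gradient methods. *IMA Journal of Numerical Analysis*, 1988.

Bok, J. and Altschuler, J. M. Accelerating proximal gradient descent via silver stepsizes. *COLT*, 2025.

de Klerk, E., Glineur, F., and Taylor, A. B. On the worst-case complexity of the gradient method with exact line search for smooth strongly convex functions. *Optimization Letters*, 2017.

Gong, P., Zhang, C., Lu, Z., Huang, J. Z., and Ye, J. A general iterative shrinkage and thresholding algorithm for non-convex regularized optimization problems. *ICML*, 2013.

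Grimmer, B., Shu, K., and Wang, A. L. Composing optimized stepsize schedules for gradient descent. arXiv preprint, 2024.

Grippo, L., Lampariello, F., and Lucidi, S. A nonmonotone line search technique for Newton's method. *SIAM Journal on Numerical Analysis*, 1986.

Kong, W., Melo, J. G., and Monteiro, R. D. C. Complexity of a quadratic penalty accelerated inexact proximal point method for solving linearly constrained nonconvex composite programs. *SIAM Journal on Optimization*, 2019.

Li, H. and Lin, Z. Accelerated proximal gradient methods for nonconvex programming. *NIPS*, 2015.

Liu, Y., Zeng, Z., and Zhang, J. Near optimal pure stepsize adaptation acceleration for gradient descent on nonconvex optimization. arXiv:2611.33931, 2026.

Ma, J. and Chen, Y. A lower bound for stepsize-based acceleration of gradient descent. arXiv:2608.10418, 2026.

Wright, S. J., Nowak, R. D., and Figueiredo, M. A. T. Sparse reconstruction by separable approximation. *IEEE Transactions on Signal Processing*, 2009.

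Yang, S. and Yuan, Y.-X. The sharp worst-case asymptotic rate of the Barzilai–Borwein method in $\mathbb R^d$ and Hilbert spaces. arXiv:2608.07839, 2026.

Zhang, Z. and Jiang, R. Accelerated gradient descent by concatenation of stepsize schedules. arXiv preprint, 2024.

Zhang, Z., Lee, J. D., Du, S. S., and Chen, Y. Anytime acceleration of gradient descent. *COLT*, 2025.

*Adaptive gradient descent breaks the silver rate.* arXiv:2612.38130.

*Stepsize-based acceleration of gradient descent with unknown smoothness constants.* arXiv:2612.49304.
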